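# GRADIENT DESCENT ON A SQUARE FACTOR: DIMENSION AND ACCURACY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many steps does gradient descent need to minimize a convex function of a $d\times d$ density matrix through a square factor, and how much of that cost is due to the dimension? Anonymous (2026) prescribes a regularizer, a start and a step size that reach accuracy $\varepsilon$ in $\widetilde O(d(L+M)/\varepsilon)$ steps, where $L$ and $M$ bound the gradient and the Hessian. We determine the worst case of this algorithm up to logarithms. Suppose $L\le M$, $\varepsilon/L$ is below an absolute constant, and $d$ is above one. At the largest prescribed step size, the worst-case number of exact-arithmetic steps before the first $\varepsilon$-optimal iterate is

$$\widetilde\Theta\Big(\frac M\varepsilon\,\min\Big\{d,\frac M\varepsilon\Big\}\Big).$$

The factor $d$ is therefore necessary until $d$ reaches $M/\varepsilon$, and further dimensions cost only a polylogarithmic factor. The lower bound loses no logarithm. It persists for every polynomial degree, every smaller regularization weight, and the exact log-determinant barrier. The hard objectives depend on the parameters of the algorithm and read only a $37\times37$ corner of the matrix.

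## 1 INTRODUCTION

Writing a positive semidefinite matrix as $VV^\top$ turns a semidefinite problem into one that ordinary gradient descent (GD) can handle. The price is nonconvexity, and most guarantees for the factored problem are local, qualitative, or tied to a particular loss. An exception is Theorem 4.1 of Anonymous (2026). It adds a truncated log-determinant barrier, starts from a scaled identity, and gives a polynomial iteration bound for every smooth convex objective.

That bound is linear in $d$, and it is natural to suspect the analysis. The Frank–Wolfe method needs $O(M/\varepsilon)$ iterations in any dimension (Hazan, 2008; Jaggi, 2013). On diagonal problems, the factored gradient flow itself pays only $\log d$ (Section 2). Anonymous (2026, Proposition I.7) exhibits poor local conditioning, but notes that the prescribed trajectory never excites the slow mode of that example. This leaves the following question.

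*Can the prescribed trajectory really take order $d/\varepsilon$ steps, and if so, for which $d$?*

**Our contributions.** We give two bounds that match up to logarithms when $L\le M$, $\varepsilon/L$ is small and $d$ is large.

1. We construct smooth convex objectives on which the prescribed run, with step size $\eta$, stays more than $\varepsilon$ above the optimum for $\Omega(\min\{d,M/\varepsilon\}/(\eta\varepsilon))$ steps (Theorem 3.1).
2. We show that the unchanged algorithm always reaches an $\varepsilon$-optimal iterate within $O(M\log^4(dL/\varepsilon)/(\eta\varepsilon^2))$ steps (Theorem 4.1). This also removes the polynomial dependence on $d$ from its iteration bound for semidefinite feasibility, if the certificate may use one eigenvalue computation (Corollary 4.2).

### 1.1 Related work

Global optimality of overparameterized gradient flows is known without a rate, provided the flow converges (Chizat & Bach, 2018, Theorem 3.3). Rates for factored descent are available near a solution (Bhojanapalli et al., 2016) and for particular losses, including Gaussian teacher–student models (Martin et al., 2023) and Bures–Wasserstein barycenters (Altschuler et al., 2021; Afham, 2026). Generic saddle-escape bounds use $\widetilde O(\varepsilon^{-4})$ perturbed steps to reach Hessian tolerance $\varepsilon$ (Jin et al., 2017). Our upper bound borrows the "improve or localize" scheme of Jin et al. (2018). It controls the barrier through the matrix case of the displacement convexity of entropy (McCann, 1997; see Bhatia et al., 2019, for the geometry).

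The closest lower bounds concern designed nonconvex landscapes (Du et al., 2017) or sublinear convergence of overparameterized matrix sensing (Xiong et al., 2024). Neither covers the regularized run studied here. We prescribe a trajectory and then fit an objective to it, using a variant of the interpolation theorem of Taylor et al. (2017). Goujaud et al. (2023) use that strategy to construct cycles for the heavy-ball method. Our trajectory combines two classical objects: the snowflake embedding of Assouad (1983) and the irrotational flow inside a rotating ellipsoid (Lamb, 1932).

## 2 THE PRESCRIBED ALGORITHM

Let $\mathcal D_d$ be the set of real positive semidefinite $d\times d$ matrices of trace one. Let $\mathcal F(L,M)$ consist of the functions $\phi$ that are convex and $C^2$ near $\mathcal D_d$ and satisfy, on $\mathcal D_d$,

$$\|\nabla\phi\|_{\rm op}\le L,\qquad \nabla^2\phi[H,H]\le M\|H\|_F^2\quad\text{for all symmetric }H.$$

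The Frank–Wolfe gap $\operatorname{gap}(X)=\langle\nabla\phi(X),X\rangle-\lambda_{\min}(\nabla\phi(X))$ is an upper bound on $\phi(X)-\min_{\mathcal D_d}\phi$.

Given a regularizer $R$, put $\psi=\phi+R$ and $X(V)=VV^\top/\|V\|_F^2$. The algorithm runs GD with step $\eta$ on $\psi(X(V))$ from $V_0=I/\sqrt d$, in exact arithmetic. Write

$$X_t=X(V_t),\qquad S_t=\nabla\psi(X_t)-\langle\nabla\psi(X_t),X_t\rangle I,\qquad h_t=2\eta/\|V_t\|_F^2 .$$

Then $V_{t+1}=(I-h_tS_t)V_t$, so

$$X_{t+1}=\frac{(I-h_tS_t)X_t(I-h_tS_t)}{Z_t},\qquad Z_t=1+h_t^2\operatorname{tr}(S_tX_tS_t)=\frac{\|V_{t+1}\|_F^2}{\|V_t\|_F^2}.\tag{1}$$

For accuracy $\varepsilon$, the *prescribed run* of Anonymous (2026) takes $R=R_p:=\mu\sum_{j=1}^p\operatorname{tr}[(I-X)^j]/j$ and

$$\mu=\frac{\varepsilon}{2d},\quad \Lambda=L+\mu d,\quad r=\frac{\mu}{4\Lambda},\quad p=\Big\lceil\frac1r\log\frac{64\Lambda}{\mu}\Big\rceil,\quad 0<\eta\le\frac1{64\Lambda+4M}.\tag{2}$$

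Diagonal problems suggest a much better rate than $d/\varepsilon$. Suppose $\phi$ reads only the diagonal and $X^*$ is a diagonal minimizer. Along the flow $\dot X=-(SX+XS)$, the nonnegative quantity $-\sum_iX^*_{ii}\log X_{ii}$ starts at $\log d$. Its derivative is $2\langle S,X^*\rangle\le\varepsilon-2(\phi(X)-\phi(X^*))$, so the flow reaches accuracy $\varepsilon$ by time $(\log d)/\varepsilon$. Our lower bound therefore uses gradients that do not commute.

## 3 THE DIMENSION FACTOR IS NECESSARY

Call $R(X)=\operatorname{tr}\rho(X)$ *admissible* if $\rho\in C^2(0,1]$ and

$$x|\rho'(x)|+x^2|\rho''(x)|\le\varepsilon/d.\tag{3}$$

For $R_p$, the two terms are $\mu[1-(1-x)^p]$ and $\mu[1-(1-x)^p-px(1-x)^{p-1}]$, and both lie in $[0,\mu]$. Thus $R_p$ is admissible for every $p$ and every $0\le\mu\le\varepsilon/(2d)$. So is $-\mu\log\det X$.

**Theorem 3.1 (A slow trajectory from the scaled identity).** *There are absolute constants $c,d_0>0$ with the following property. Let $d\ge d_0$, $0<\varepsilon\le c\min\{L,M\}$ and $0<\eta\le1/M$, and let $R$ be admissible. Then there is a $C^\infty$ function $\phi\in\mathcal F(L,M)$, reading only the leading $37\times37$ block of its argument, for which the iterates (1) from $V_0=I/\sqrt d$ satisfy*

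$$\phi(X_t)-\min_{\mathcal D_d}\phi>\varepsilon\qquad\text{for all }t\le\frac{c}{\eta\varepsilon}\min\Big\{d,\frac M\varepsilon\Big\}.$$

*Proof sketch.* A suboptimal iterate has a direction that the update stretches, and we must keep mass from accumulating there. When an ellipsoid with three distinct semi-axes spins about a suitable oblique axis, the symmetric matrix generating the motion stretches that axis at all times. Yet the ellipsoid never grows. We place such ellipsoids on eigenvalues of order $1/d$. Each turn takes order $1/(\eta\varepsilon)$ steps and uses up only $O(\varepsilon/d)$ of objective value.

Convexity requires the iterate to travel along the stretched directions, with squared displacement at least proportional to the number of turns. The leading eigenvector therefore follows a snowflake curve, which fits $K$ turns into a bounded region. The available objective value permits $K\asymp d$, and the Hessian bound permits $K\asymp M/\varepsilon$ (Appendix A). □

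For $d\le M/\varepsilon$, the prescribed run thus needs $\Omega(d(L+M)/\varepsilon)$ steps. In this range, Theorem 4.1 of Anonymous (2026) can be improved only by logarithms, even with a different degree or a smaller weight.

## 4 THE DIMENSION FACTOR SATURATES

The construction stops gaining from the dimension at $d\asymp M/\varepsilon$. The next theorem shows that, up to logarithms, every construction must.

**Theorem 4.1 (An almost dimension-free rate).** *There are absolute constants $c,C>0$ with the following property. Let $d\ge2$, $L\le M$, $0<\varepsilon\le cL$ and $\phi\in\mathcal F(L,M)$. The prescribed run (2) has an iterate with $\operatorname{gap}(X_t)\le\varepsilon$ and*

$$t\le\frac{C}{\eta\varepsilon}\min\Big\{d\log\frac L\varepsilon,\ \frac M\varepsilon\log^4\frac{dL}{\varepsilon}\Big\}.$$

*Proof sketch.* Suppose the gap is of order $\Delta$ and the loss barely decreases for $\widetilde O(1/(\eta\Delta))$ steps. Then the factor moves a short distance $\ell$. Smoothness alone would let $\nabla\phi$ change by $M\ell$. Convexity improves this to about $\sqrt{M\Delta}\,\ell$, because the barrier contributes with a favorable sign. A nearly constant gradient amplifies some vector exponentially. This contradicts $rI\preceq X_t\preceq I$, so the loss decreases at average rate $\widetilde\Omega(\eta\Delta^3/M)$ (Appendix B). □

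Taking the largest step in (2) gives the bound stated in the abstract.

**Example: semidefinite feasibility.** Let $a_0=0$, and let $a_i(X)=b_i+\langle B_i,X\rangle$ with $\|B_i\|_{\rm op}\le L$ for $1\le i<q$, where $q\ge2$. Put $v=\max_ia_i$ and $\gamma_*=\min_{\mathcal D_d}v$. Anonymous (2026, Corollary 4.2) applies the algorithm to $\phi=\tau\log\sum_ie^{a_i/\tau}$ with

$$\tau=\frac{\varepsilon}{4\log q},\qquad\mu=\frac{\varepsilon}{4d},\qquad\eta=\frac1{64\Lambda+4L^2/\tau},$$

and brackets $\gamma_*$ within $\varepsilon$ after $\widetilde O(d(L/\varepsilon)^2\log q)$ steps.

**Corollary 4.2 (Feasibility with polylogarithmic dimension dependence).** *If $\varepsilon\le cL$, then within $O((L/\varepsilon)^4\log^2q\,\log^4(dL/\varepsilon))$ steps this run reaches a matrix $X$ whose softmax weights $\pi_i\propto e^{a_i(X)/\tau}$ satisfy*

$$v(X)-\varepsilon\le\sum_i\pi_ia_i(X)-\operatorname{gap}(X)\le\gamma_*\le v(X).$$

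## 5 DISCUSSION

In the parameter range of the two theorems, the prescribed run loses a factor $\widetilde\Theta(\min\{d,M/\varepsilon\})$ against the Frank–Wolfe iteration bound. The loss comes from small eigenvalues, which can be rotated at almost no cost in objective value.

Three limitations remain. Theorem 4.1 concerns the first accurate iterate, which an eigenvalue computation can recognize. It does not show that the gradient-norm stopping test of Anonymous (2026) fires earlier. The hard objective is tailored to the step size and regularizer, and we do not know whether quadratic or log-sum-exp objectives can be equally slow. Finally, for $L\gg M$ the upper bound applies only after raising $M$ to $L$, so the two bounds can differ when $d>M/\varepsilon$.

## APPENDICES

Dividing $\phi,R,\varepsilon,L$ by $M$ and multiplying $\eta$ by $M$ leaves the iterates unchanged. Both appendices therefore take $M=1$.

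## A PROOF OF THE LOWER BOUND

We specify a curve of density matrices, compute the gradients that make GD follow it exactly, and verify that one convex function has all of those gradients.

### A.1 From a trajectory to an objective

**Lemma A.1 (Reversing a step).** *Let $X,X'\in\mathcal D_d$ be positive definite, and let $G\succ0$ satisfy $GXG=X'$. Such a $G$ is unique. Put $\vartheta=1/\operatorname{tr}(GX)$. If $\nabla\psi(X)+(\vartheta/h)G$ is a multiple of $I$, then the step (1) with coefficient $h$ maps $X$ to $X'$, and $Z=\vartheta^2$.*

*Proof.* Uniqueness follows from $(X^{1/2}GX^{1/2})^2=X^{1/2}X'X^{1/2}$. Centering the gradient gives $I-hS=\vartheta G$. □

**Lemma A.2 (Smooth interpolation).** *Suppose finitely many points $U_i$ and vectors $A_i$ of a Euclidean space, and numbers $\Phi_i$, satisfy*

$$\Phi_i-\Phi_j-\langle A_j,U_i-U_j\rangle\ge\|A_i-A_j\|^2\qquad\text{for all }i,j.\tag{4}$$

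*Then some convex $C^\infty$ function $f$ has $f(U_i)=\Phi_i$, $\nabla f(U_i)=A_i$, $\nabla^2f\preceq I$, and all its gradients in $\mathcal C=\operatorname{conv}\{A_i\}$.*

*Proof.* We add a conical term to the usual conjugate construction, so that mollification preserves the data. Choose $\zeta>0$ at most half of every nonzero distance $\|A_i-A_j\|$. Put $g_i=\langle A_i,U_i\rangle-\Phi_i$ and

$$g(A)=\max_i\Big\{g_i+\langle U_i,A-A_i\rangle+\tfrac12\|A-A_i\|^2+\zeta\|A-A_i\|\Big\}.$$

Condition (4) gives $g(A_j)=g_j$. Since $g$ is 1-strongly convex, $f_0(U)=\max_{A\in\mathcal C}\{\langle A,U\rangle-g(A)\}$ is convex with a 1-Lipschitz gradient taking values in $\mathcal C$.

If $\|U-U_j\|\le\zeta$, then $g(A)\ge g_j+\langle U,A-A_j\rangle$ for every $A$. Hence $f_0(U)=\Phi_j+\langle A_j,U-U_j\rangle$ on that ball. Convolving $f_0$ with a smooth even probability kernel of radius less than $\zeta$ gives $f$. □

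### A.2 The curve

In this appendix $s,t$ are real curve parameters, and $\omega=\min\{|s-t|,|s-t|^2\}$. The following lemma is a smooth version of Assouad's construction.

**Lemma A.3 (A snowflake at large scales).** *There is a smooth $\gamma:\mathbb R\to\mathbb R^{12}$ with $\gamma(0)=0$, bounded derivatives of every positive order, and $c\,\omega\le|\gamma(s)-\gamma(t)|^2\le C\omega$ for absolute constants $c,C>0$.*

*Proof.* Identify $\mathbb R^{12}$ with $\mathbb C^6$ and set

$$\gamma_j(t)=\sum_{k\ge0,\ k\equiv j\ (\mathrm{mod}\ 6)}2^{k/2}\big(e^{\mathrm it/2^k}-1\big).$$

Termwise differentiation bounds the derivatives. At lag $T=|s-t|$, term $k$ changes by at most $2^{k/2}\min\{2,T/2^k\}$. Summing gives the upper bound.

If $2^k\le T<2^{k+1}$ with $k\ge0$, term $k$ changes by at least $2\sin(1/2)\,2^{k/2}>0.95\cdot2^{k/2}$. The other terms in its coordinate change by at most $\frac47\,2^{k/2}$ in total. If $T<1$, term $0$ changes by at least $0.95T$ and the others in its coordinate by at most $T/7$. □

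The curve has a spin rate $\nu\ge1$, a small amplitude $\sigma$ and a duration $K\ge10$. We will choose $\nu$ first and then $\sigma$, both as absolute constants. Until then, $c$ and $C$ are independent of all three parameters, and $O_\nu$ allows dependence on $\nu$ only. The following objects are defined on $[0,K+1]$.

*Growth.* Let $\kappa(t)=\frac1{10}e^{-1/(4-t)}$ for $t<4$ and $\kappa(t)=0$ afterwards. Define $m$ by $m(0)=1/8$ and $\dot m=2m(1-m)\kappa$, and put $x=\sqrt m$. Then $1/8\le m\le1/4$, we have $\dot x\ge c$ on $[0,3]$, and

$$-\dot\kappa\ge\kappa/16\ge\dot m/8.\tag{5}$$

*Snowflake.* Fix a smooth cutoff $\chi$ with values in $[0,1]$, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. With $u=(1,1,1)/\sqrt3$, set

$$z=\sigma K^{-1/2}\chi\;u\otimes\gamma\in\mathbb R^{36},\qquad w=(x,z),\qquad q=1-|w|^2 .$$

Lemma A.3 gives

$$|\dot z|+|\ddot z|\le\frac{C\sigma}{\sqrt K},\qquad |z(s)-z(t)|^2\le\frac{C\sigma^2\omega}{K},\qquad |z(s)-z(t)|^2\ge\frac{c\,\sigma^2\omega}{K}\ \text{ if }s,t\ge2.\tag{6}$$

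In particular $|z|\le C\sigma$, so $q\ge2/3$ for small $\sigma$.

*Spin.* Let

$$\Omega=\nu\begin{pmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{pmatrix},\qquad Y=(1-\chi)(1-m)I_{36}+\chi\,\big(e^{t\Omega}\operatorname{diag}(1,2,3)e^{-t\Omega}\big)\otimes I_{12}.$$

Then $\Omega u=0$ and $\frac34I\preceq Y\preceq3I$.

*The matrices.* With $\iota=1/(d-1)$, define

$$U=ww^\top+\iota\,(0\oplus Y),\qquad \tilde q=q-\iota\operatorname{tr}Y,\qquad X=U\oplus\frac{\tilde q}{d-37}I_{d-37}.$$

For large $d$ we have $\tilde q\ge1/2$, and $X(t)$ is a positive definite density matrix. On $[0,1]$ it equals $m\oplus(1-m)\iota I_{d-1}$. We index the first coordinate by $0$.

### A.3 The matrices that move the curve

Write $\|f\|_{\rm Lip}$ for the supremum norm of $f$ plus its Lipschitz constant.

**Lemma A.4 (Transport along the curve).** *Let $\sigma$, $\iota$ and $\delta>0$ be sufficiently small in terms of $\nu$. For $t\in[0,K]$ there is a positive definite $G(t)=I+\delta(\tilde B(t)\oplus\tilde b(t)I_{d-37})$ with $G(t)X(t)G(t)=X(t+\delta)$ and*

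$$\|\tilde B-B\|_{\rm Lip}+\|\tilde b-b\|_{\rm Lip}=O_\nu(\delta+\iota),\qquad b=\frac{\dot q}{2q}.$$

*Here $B(t)$ is symmetric and independent of $\delta$ and $\iota$, with $\|B\|_{\rm Lip}=O_\nu(1)$ and $Bw=\dot w$. Its lower right $36\times36$ block $\Sigma(t)$ satisfies*

$$y^\top\Sigma(t)y\ge\frac{\nu}{90}|y|^2\qquad(t\ge2,\ y\in u\otimes\mathbb R^{12}).\tag{7}$$

*Proof.* We apply the implicit function theorem in the coordinates $\xi=(w,Y)$, which remain regular as $\iota\to0$. For a symmetric $37\times37$ matrix $G$ near $I$, the matrix $U'=GUG$ has coordinates

$$w'=\frac{U'e_0}{\sqrt{U'_{00}}},\qquad 0\oplus Y'=\frac{U'-w'w'^\top}{\iota}.$$

At $\iota=0$ we have $w'=Gw$, and the last numerator vanishes. Hence $\xi'=(w',Y')$ is a smooth function of $(\xi,G,\iota)$ across $\iota=0$, and it equals $\xi$ when $G=I$. At $z=0$, $\iota=0$ and $G=I$, its derivative in a symmetric direction $B$ with lower right block $\Sigma$ is

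$$B\longmapsto(xBe_0,\ \Sigma Y+Y\Sigma).$$

This map is invertible, and $(x,Y)$ ranges over a fixed compact set. So for small $|z|$, $|\xi'-\xi|$ and $\iota$ there is a smooth solution $G=\mathcal G(\xi,\xi',\iota)$, with $\mathcal G(\xi,\xi,\iota)=I$. Put

$$\tilde B(t)=\frac{\mathcal G(\xi(t),\xi(t+\delta),\iota)-I}{\delta}=\int_0^1\partial_{\xi'}\mathcal G\big(\xi(t),\xi(t+v\delta),\iota\big)\,\dot\xi(t+v\delta)\,dv,$$

and let $B$ be the value of this integral at $\delta=\iota=0$. The first three derivatives of $\xi$ are $O_\nu(1)$, uniformly in $K$. This gives the Lipschitz estimates for $B$ and $\tilde B$. The estimate for $\tilde b$ follows in the same way from $1+\delta\tilde b=\sqrt{\tilde q(t+\delta)/\tilde q(t)}$. Differentiating $w'=Gw$ at $\iota=0$ gives $Bw=\dot w$.

Since $|z|\le C\sigma$, we have $\Sigma=\Sigma^0+O_\nu(\sigma)$, where $\Sigma^0Y+Y\Sigma^0=\dot Y$. For $t\ge2$ the solution is

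$$\Sigma^0=\big(e^{t\Omega}\Sigma_*e^{-t\Omega}\big)\otimes I_{12},\qquad(\Sigma_*)_{ij}=\Omega_{ij}\,\frac{j-i}{i+j}.$$

The rotation fixes $u$, and

$$u^\top\Sigma_*u=\tfrac23\nu\big(\tfrac13+\tfrac15-\tfrac12\big)=\nu/45 .$$

This proves (7) for small $\sigma$. □

### A.4 The convexity inequality

For fixed $s,t\in[0,K]$, in either order, define

$$[f,g]=\int_t^s\langle f(t)-f(v),\dot g(v)\rangle\,dv,\qquad\text{so that}\qquad|[f,g]|\le2\,\|f\|_{\rm Lip}\,\sup|\dot g|\;\omega.\tag{8}$$

Write $H=w(s)-w(t)=(H_0,H_1)$ with $H_0\in\mathbb R$, and put $\tilde H=H_1-H_0z(t)/x(t)$. Let $F=B-bI_{37}$.

**Lemma A.5 (Convexity along the limiting curve).** *If $\nu$ is a sufficiently large absolute constant and $\sigma$ is sufficiently small in terms of $\nu$, then*

$$[F,ww^\top]\ge\frac{|H|^2}{64},\qquad|H|^2\ge\frac{c\,\sigma^2\omega}{K},\qquad\|F_{00}-\kappa\|_{\rm Lip}=O_\nu(\sigma).$$

*Proof.* We isolate the contribution of growth and let the spin absorb the remaining terms. From $Bw=\dot w$ and $q=1-|w|^2$,

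$$[F,ww^\top]=H^\top B(t)H+2[\dot w,w]+[b,q].$$

Decomposing $H=(H_0/x)w+(0,\tilde H)$ at time $t$ gives

$$H^\top BH=\tilde H^\top\Sigma\tilde H+\frac{2H_0}{x}\langle\tilde H,\dot z\rangle+\frac{H_0^2}{x^2}\big(x\dot x+\langle z,\dot z\rangle\big).\tag{9}$$

By (6), this differs from $\tilde H^\top\Sigma\tilde H+H_0^2\dot x/x$ by at most $C\sigma|H|^2$. By (6) and (8), $|[\dot z,z]|\le C\sigma^2\omega/K$.

Next write $q=q^0+q^1$ and $b=b^0+b^1$, where

$$q^0=1-m,\qquad q^1=-|z|^2,\qquad b^0=\frac{\dot q^0}{2q^0},\qquad b^1=\frac12\frac{d}{dt}\log\Big(1+\frac{q^1}{q^0}\Big).$$

On any interval $[0,T]$, the functions $q^1,\dot q^1,b^1,\dot b^1$ are bounded by $C\sigma^2(1+T)/K$. Since $q^0$ is constant after time $4$, the last three are also bounded by $C\sigma^2/\sqrt K$ on $[0,K]$. Thus $|[b^1,q^1]|\le C\sigma^2\omega/K$. The mixed terms are

$$[b^1,q^0]=\int_t^s\big(b^1(t)-b^1(v)\big)\dot q^0(v)\,dv,\qquad[b^0,q^1]=-\int_t^s\dot b^0(v)\big(q^1(s)-q^1(v)\big)\,dv.$$

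Both integrands vanish for $v\ge4$, so we may assume $\min\{s,t\}\le4$ and take $T=4+|s-t|$. Each mixed term then has absolute value at most

$$C\sigma^2K^{-1}(1+|s-t|)\min\{1,|s-t|^2\}\le C\sigma^2\omega/K.$$

The terms that do not involve $z$ add up to

$$\frac{\dot x}{x}H_0^2+2[\dot x,x]+[b^0,q^0]=[\kappa,m]\ge\frac{(m(s)-m(t))^2}{16}\ge\frac{H_0^2}{32},$$

where we used $\kappa=\dot x/x-b^0$ and (5). Altogether,

$$[F,ww^\top]\ge\frac{H_0^2}{32}+\tilde H^\top\Sigma(t)\tilde H-\frac{C\sigma^2\omega}{K}-C\sigma|H|^2,\tag{10}$$

with $C$ independent of $\nu$.

Suppose first that $s,t\ge2$. We have $\tilde H\in u\otimes\mathbb R^{12}$ and $|\tilde H|^2\ge|H_1|^2/2-C\sigma^2H_0^2$, while (6) gives $\sigma^2\omega/K\le C|H_1|^2$. By (7), a large absolute $\nu$ makes the right side of (10) at least $H_0^2/32+|H_1|^2-O_\nu(\sigma)|H|^2$.

Suppose instead that $\min\{s,t\}\le2$. Then $H_0^2\ge c\min\{1,|s-t|^2\}\ge c\,\omega/K$. Consequently $|H_1|^2+|\tilde H|^2+\sigma^2\omega/K\le C\sigma^2H_0^2$, and the right side of (10) is at least $(1/32-O_\nu(\sigma))H_0^2$.

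In both cases the first two claims follow for small $\sigma$. Applying the decomposition (9) to $e_0$ in place of $H$ gives $F_{00}-\kappa=(z^\top\Sigma z-\langle z,\dot z\rangle)/x^2-b^1$, which proves the third. □

### A.5 The regularizer

Modulo multiples of $I$, we have $\nabla R(X(t))=P(t)\oplus0$, where $P=\rho'(U)-\rho'(\tilde q/(d-37))I_{37}$.

**Lemma A.6 (Size of the regularizer's contribution).** *For admissible $R$, we have $\|P\|_{\rm Lip}=O_\nu(\varepsilon)$ and $|[P,U]|=O_\nu(\varepsilon)\,(|H|^2+\omega/d)$.*

*Proof.* We compare $R$ with the log-determinant. With $J=(-z/x,\ I_{36})$,

$$U^{-1}=x^{-2}e_0e_0^\top+\iota^{-1}J^\top Y^{-1}J,\qquad\det U=x^2\det(\iota Y).$$

Hence $\|U^{-1}\|_{\rm Lip}=O_\nu(d)$. By (3), $\rho'$ and its divided differences are bounded in absolute value by those of $y\mapsto\varepsilon/(dy)$. The divided-difference formula for the derivative of a matrix function gives $\|\rho'(U)\|_{\rm Lip}=O_\nu(\varepsilon)$. The scalar term of $P$ obeys the same bound.

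Since $\langle P,\dot U\rangle=\frac d{dt}R(X)$, the quantity $-[P,U]$ is the Bregman divergence of $R$ at $X(s)$ with base point $X(t)$. Both scalar functions $-(\varepsilon/d)\log y\pm\rho(y)$ are convex, and so are their trace functions. Therefore

$$|[P,U]|\le\frac\varepsilon d\Big(\operatorname{tr}\big(X(t)^{-1}X(s)\big)-d-\log\det\big(X(t)^{-1}X(s)\big)\Big).$$

We have $J(t)w(s)=\tilde H$. So the bracket equals $\iota^{-1}\tilde H^\top Y(t)^{-1}\tilde H$ plus the log-determinant divergences of $x^2$, of $Y$, and of $d-37$ copies of $\tilde q$. These quantities lie in fixed compact sets of positive numbers or positive definite matrices. The bracket is thus at most $C(d|H|^2+\|Y(s)-Y(t)\|_F^2)=O_\nu(d|H|^2+\omega)$. □

### A.6 Assembling the instance

*Proof of Theorem 3.1.* We join $I/d$ to the curve, define the interpolation data, verify (4), and bound the objective gap.

Fix $\nu$ and $\sigma$ as in Lemma A.5, with $\sigma$ small enough for (12) below. Constants may now depend on both. Set

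$$\alpha=C_1\varepsilon,\qquad K=c_1\min\{d,1/\varepsilon\}.$$

We choose $C_1$ large, then $c_1$ small. Finally we choose the constants of the theorem so that $K\ge10$ and $\alpha$, $\alpha/L$ and $\iota$ are small.

*The initial segment.* Give $\phi$ the gradient $-\alpha e_0e_0^\top$ at the first iterates. They then have the form $y\oplus(1-y)\iota I$, starting from $y=1/d$. For $1/d\le y\le1/2$, condition (3) gives

$$S=\big(-\alpha'(1-y)\big)\oplus\alpha'yI,\qquad|\alpha'-\alpha|\le3\varepsilon .$$

By (1), the next value $y^+$ satisfies $y^+-y\asymp h\alpha y$, and $Z-1\le Ch\alpha(y^+-y)$. Thus $y$ reaches $1/8$ while $\|V\|_F^2\le2$.

Let $y$ be the first value that is at least $1/8$, and let $h_*$ be the coefficient of the step taken there. Define $t_0$ and $\delta$ by $m(t_0)=y$ and $m(t_0+\delta)=y^+$. Then

$$t_0=O(\eta\alpha),\qquad\delta\asymp\eta\alpha,\qquad a:=\delta/h_*\asymp\alpha .$$

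This step maps $X(t_0)$ to $X(t_0+\delta)$, because $t_0+\delta\le1$. Since $\eta\le1$, a small $c_1$ makes $K(\delta+\iota)$ and $Ka$ as small as needed.

*The gradients on the curve.* Let $t_i=t_0+i\delta$ for $0\le i\le n$, where $t_n$ is the last such time not exceeding $K$. Put $\vartheta_i=1/\operatorname{tr}(G(t_i)X(t_i))$. The identity $\operatorname{tr}(GXG)=1$ gives

$$1-\operatorname{tr}(GX)=\tfrac12\operatorname{tr}\big((G-I)X(G-I)\big).$$

Lemma A.4 then yields $0\le\log\vartheta_i\le C\delta^2(|\dot w(t_i)|^2+\delta+\iota)$. We have $|\dot w|^2\le C$ throughout and $|\dot w|^2\le C/K$ after time $4$. Hence $\sum_i\log\vartheta_i=O(\delta)$.

The numbers $\theta_i=\vartheta_i\prod_{j<i}\vartheta_j^2$ therefore equal $1+O(\delta)$ and change by $O(\delta^2)$ per step. Their piecewise linear interpolant on $[t_0,t_n]$ has $\|\theta-1\|_{\rm Lip}=O(\delta)$. Define

$$A(t)=-a\,\theta(t)\big(\tilde B(t)-\tilde b(t)I\big)-P(t),\qquad\Phi(t)=\int_{t_0}^t\langle A,\dot U\rangle .$$

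Suppose $\nabla\phi(X(t_i))=A(t_i)\oplus0$ for all $i$. By Lemma A.1 and induction, GD then visits $X(t_0),\dots,X(t_n)$, with step coefficients $h_*/\prod_{j<i}\vartheta_j^2$. Uniqueness in that lemma gives $A(t_0)=-\alpha e_0e_0^\top$, in agreement with the initial segment. Moreover,

$$\|A+aF+P\|_{\rm Lip}\le Ca(\delta+\iota),\qquad\|A\|_{\rm Lip}\le Ca.\tag{11}$$

*Pairs of points on the curve.* Let $\mathcal B(s,t)=\Phi(s)-\Phi(t)-\langle A(t),U(s)-U(t)\rangle$, which equals $-[A,U]$. The derivative of $U-ww^\top$ is $O(\iota)$. So (8), (11) and Lemmas A.5 and A.6 give

$$\mathcal B(s,t)\ge\frac a{64}|H|^2-Ca(\delta+\iota)\omega-C\varepsilon\Big(|H|^2+\frac\omega d\Big).$$

Here $\omega\le CK|H|^2$ and $K\le d$. For large $C_1$ and small $c_1$,

$$\mathcal B(s,t)\ge\frac a{128}|H|^2\ge\frac{c\,a\,\omega}{K}\ge\|A(s)-A(t)\|_F^2 .$$

The last step uses $\|A(s)-A(t)\|_F^2\le Ca^2\omega$ and the smallness of $Ka$. This is (4).

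*Pairs involving the initial segment.* An earlier iterate has corner $U(t_0)-\beta N$, where $\beta>0$ and $N=1\oplus(-\iota I_{36})$. Assign it the gradient $A(t_0)$ and the value $\Phi(t_0)+\beta\alpha$.

Between two such points, both sides of (4) vanish. With such a point as base point and $U(s)$ as the other point, the left side is $\mathcal B(s,t_0)$. With $U(t)$ as base point, the left side is

$$\mathcal B(t_0,t)+\beta\langle A(t)-A(t_0),N\rangle .$$

It therefore suffices to show that the inner product is nonnegative. By (11) and Lemmas A.5 and A.6,

$$\frac{\langle A(t)-A(t_0),N\rangle}{a}\ge\kappa(t_0)-\kappa(t)-O_\nu\Big(\sigma+\delta+\iota+\frac\varepsilon\alpha\Big)\min\{1,t-t_0\}.\tag{12}$$

By (5), $\kappa(t_0)-\kappa(t)\ge c\min\{1,t-t_0\}$, with $c$ independent of $\nu$ and $\sigma$. Our choices make (12) nonnegative.

Lemma A.2 now gives a function $f$ of the corner. Let $\phi(X)$ be its value at the leading $37\times37$ block of $X$. Its gradients have norm at most $C\alpha\le L$, so $\phi\in\mathcal F(L,1)$. GD on this objective follows the prescribed points.

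*The objective gap.* We have $\langle F,\frac d{dt}(ww^\top)\rangle=2|\dot w|^2+\dot q^2/(2q)$. Letting $s\to t$ in Lemma A.5 gives $|\dot w|^2\ge c/K$. Therefore

$$\frac d{dt}\big(\Phi+R(X)\big)\le-\frac{c\,a}K+Ca(\delta+\iota)\le-\frac{c\,a}{2K}.$$

Lemma A.6 also gives

$$|R(X(s))-R(X(t))|\le|[P,U]|+|\langle P(t),U(s)-U(t)\rangle|\le C\varepsilon .$$

For $t_i\le K/2$ it follows that $\Phi(t_i)-\Phi(t_n)\ge c\alpha-C\varepsilon$, which exceeds $\varepsilon$ when $C_1$ is large. The initial iterates have values above $\Phi(t_0)$, and $\min_{\mathcal D_d}\phi\le\Phi(t_n)$. Hence no iterate is $\varepsilon$-optimal during the first $(K/2-t_0)/\delta\ge cK/(\eta\varepsilon)$ steps. □

## B PROOF OF THE UPPER BOUND

### B.1 Facts about the prescribed run

Here $s,t$ are iteration indices, and $L\le M=1$ gives $\Lambda\le2$. Put $W_t=V_t/\|V_t\|_F$ and $g_t=\|S_tW_t\|_F$. We use four results of Anonymous (2026, Theorem G.1 and Lemmas G.5 and G.7), which in our notation imply the following.

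- **(F1)** $X_t\succeq rI$ and $1\le\|V_t\|_F^2\le2$. In particular $\eta\le h_t\le2\eta$.
- **(F2)** $\psi(X_{t+1})\le\psi(X_t)-h_tg_t^2$.
- **(F3)** $\psi(X_t)-\min_{\mathcal D_d}\psi\le2Le^{-2\mu\eta t}$.
- **(F4)** $\operatorname{gap}(X_t)\le\mu d+g_t^2/(2\mu)$.

Let $A_t=\nabla\phi(X_t)$ and $Q_t=(I-X_t)^p$. Then $\nabla R_p(X_t)=-\mu X_t^{-1}(I-Q_t)$, and (F1) gives $0\preceq Q_t\preceq\frac{\mu}{64\Lambda}I$. Define

$$\lambda_t=\langle A_t,X_t\rangle-\mu d+\mu\operatorname{tr}Q_t,\qquad\bar A_t=A_t-\lambda_tI,\qquad\Delta_t=-\lambda_{\min}(\bar A_t).$$

Then

$$\Delta_t\ge\operatorname{gap}(X_t)-\varepsilon/2,\qquad\|\bar A_t\|_{\rm op}\le2\Lambda,\qquad2\eta\|\bar A_t\|_{\rm op}\le1/16 .$$

Since $\mu^2\operatorname{tr}X_t^{-1}\le4\Lambda\mu d$, every square factor $W$ of $X_t$ satisfies

$$\|\mu W^{-\top}\|_F\le2\sqrt\varepsilon,\qquad\|\bar A_tW-\mu W^{-\top}\|_F=\|S_tW-\mu Q_tW^{-\top}\|_F\le g_t+\mu.\tag{13}$$

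### B.2 A short move barely changes the gradient

**Lemma B.1 (Gradient stability).** *If $\|W_s-W_t\|_F\le\ell$, $\Delta_t\ge0$ and $e=\|\bar A_s-\bar A_t\|_{\rm op}$, then*

$$\|A_s-A_t\|_{\rm op}^2\le2(g_s+g_t+2\mu)\ell+(2\Delta_t+e)\ell^2,$$

$$e\le2\|A_s-A_t\|_{\rm op}+2(g_t+\mu+2\sqrt\varepsilon)\ell+4\ell^2+\mu .$$

*Proof.* We align the two factors so that the barrier term has a sign. Put $W=W_t$ and $W'=W_sO$, where the orthogonal matrix $O$ makes $W^\top W'$ symmetric positive definite. This choice minimizes the norm of $H=W'-W$, so $\|H\|_F\le\ell$. The matrix $T=W'W^{-1}$ is also symmetric positive definite, and

$$\langle W'^{-\top}-W^{-\top},H\rangle=\operatorname{tr}(2I-T-T^{-1})\le0 .$$

We have $X_s-X_t=WH^\top+HW^\top+HH^\top=W'H^\top+HW'^\top-HH^\top$. With (13) and $\Delta_s\le\Delta_t+e$, this gives

$$\begin{aligned}\langle A_s-A_t,X_s-X_t\rangle&=2\langle\bar A_sW'-\bar A_tW,H\rangle-\langle\bar A_s+\bar A_t,HH^\top\rangle\\&\le2(g_s+g_t+2\mu)\ell+(2\Delta_t+e)\ell^2 .\end{aligned}$$

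Let $\mathcal H$ be the average of $\nabla^2\phi$ over the segment from $X_t$ to $X_s$. For a unit vector $y$, the Cauchy–Schwarz inequality gives

$$\big(y^\top(A_s-A_t)y\big)^2=\mathcal H[yy^\top,X_s-X_t]^2\le\mathcal H[yy^\top,yy^\top]\,\langle A_s-A_t,X_s-X_t\rangle .$$

Since $\mathcal H[yy^\top,yy^\top]\le1$, the first claim follows. For the second, write

$$\lambda_s-\lambda_t=\langle A_s-A_t,X_s\rangle+2\langle\bar A_tW,H\rangle+\langle\bar A_t,HH^\top\rangle+\mu(\operatorname{tr}Q_s-\operatorname{tr}Q_t),$$

and use (13), $\|\bar A_t\|_{\rm op}\le4$ and $0\le\operatorname{tr}Q\le1$. □

### B.3 A nearly constant gradient forces progress

Put $D=\log(2/r)$, so that $1\le D=O(\log(dL/\varepsilon))$.

**Lemma B.2 (Progress over a block).** *There are absolute constants $c_0,d_1>0$ such that the following holds when $d\ge\max\{d_1,1/\varepsilon\}$. If $\Delta_t\ge\varepsilon/2$, then for some integer $n\ge1$,*

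$$\psi(X_t)-\psi(X_{t+n})\ge c_0\,n\eta\,\Delta_t^3/D^3 .$$

*Proof.* We assume that progress fails and derive conflicting bounds on a product of update matrices. The constants $C$ below do not depend on $c_0$. Write $\Delta=\Delta_t$ and $\theta=c_0\Delta^3/D^3$. If $g_t^2\ge\theta$, then $n=1$ works by (F2). Otherwise take

$$n=\Big\lceil\frac{8D}{\eta\Delta}\Big\rceil,\qquad\tau=\sum_sh_s,\qquad\ell=\tau\sqrt\theta,$$

where sums run over $t\le s<t+n$. Then $8D\le\tau\Delta\le17D$ and $\ell^2\le Cc_0\Delta/D$. If $\sum_sh_sg_s^2\ge\theta\tau$, (F2) proves the claim. Suppose instead that this sum is smaller.

*The gradients stay close.* By Cauchy–Schwarz, $\sum_sh_sg_s\le\ell$. Since $\|W_{s+1}-W_s\|_F\le h_sg_s$, Lemma B.1 applies throughout the block.

Because $d\ge1/\varepsilon$, we have $\mu^2\le\varepsilon^3/d$ and $D\le\log(32d^2)$. Thus $\mu^2\le\theta$ once $d_1$ is large in terms of $c_0$. For small $c_0$ we also have $\theta\le\Delta$, $\ell^2\le\Delta$ and $\theta\le\Delta\ell^2$. With $e_s=\|\bar A_s-\bar A_t\|_{\rm op}$ and $\varepsilon\le2\Delta$, Lemma B.1 gives

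$$e_s^2\le C\big[(g_s+\sqrt\theta)\ell+\Delta\ell^2+e_s\ell^2\big].$$

Absorb the last term using $Ce_s\ell^2\le e_s^2/2+C^2\ell^4/2$, and sum:

$$\sum_sh_se_s^2\le C(\ell^2+\tau\Delta\ell^2)\le Cc_0\Delta.\tag{14}$$

*Some vector grows.* Let $J_s=I-h_s\bar A_s$ and $\Pi=J_{t+n-1}\cdots J_t$. Start from a unit bottom eigenvector $y_t$ of $\bar A_t$, and set

$$y_{s+1}=\frac{J_sy_s}{|J_sy_s|},\qquad\beta_s=y_s^\top\bar A_ty_s .$$

Fix $s$, drop that index, and put $f=(\bar A_t-\beta I)y$ and $k=(\bar A_s-\bar A_t)y$. Then $Jy=(1-h\beta)y-h(f+k)$. Since $h\|\bar A_t-\beta I\|_{\rm op}\le1/8\le1-h\beta$,

$$\begin{aligned}(Jy)^\top(\bar A_t-\beta I)Jy&\le h(1-h\beta)\big(|f+k|^2-2\langle f,f+k\rangle\big)\\&=h(1-h\beta)\big(|k|^2-|f|^2\big).\end{aligned}$$

As $|Jy|\ge15/16$, it follows that $\beta_{s+1}\le\beta_s+2h_se_s^2$. We have $\beta_t=-\Delta$, so (14) keeps $\beta_s\le-\Delta/2$ when $c_0$ is small. Hence

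$$|J_sy_s|\ge y_s^\top J_sy_s\ge1+h_s\Delta/2-h_se_s .$$

Take logarithms, using $h_s\Delta\le1/16$ and $h_se_s\le1/8$. By (14) and Cauchy–Schwarz,

$$\log\|\Pi\|_{\rm op}\ge\frac{\tau\Delta}4-2\sum_sh_se_s\ge\frac{\tau\Delta}4-2\sqrt{Cc_0\tau\Delta}\ge\frac{\tau\Delta}8\ge D.\tag{15}$$

*No vector can grow that much.* Put $P_s=\mu X_s^{-1}(I-Q_s)$, so that $I-h_sS_s=J_s+h_sP_s$. Then (1) reads

$$Z_sX_{s+1}=J_sX_sJ_s+h_s\mu\,(2J_s-Q_sJ_s-J_sQ_s)+h_s^2P_sX_sP_s .$$

The middle term is positive semidefinite, because $\|J_s-I\|_{\rm op}\le1/16$ and $\|Q_s\|_{\rm op}\le1/64$. So $Z_sX_{s+1}\succeq J_sX_sJ_s$. By (F1), $\prod_sZ_s\le2$, and therefore

$$2I\succeq2X_{t+n}\succeq r\,\Pi\Pi^\top .$$

This gives $\log\|\Pi\|_{\rm op}\le D/2$, contradicting (15). □

### B.4 Counting the steps

*Proof of Theorem 4.1.* The first term of the minimum is essentially the bound of Anonymous (2026). By (F3), $\psi$ is within $\varepsilon$ of its minimum after $\lceil\log(2L/\varepsilon)/(2\mu\eta)\rceil$ steps. By (F2), one of the next $\lceil1/(\mu\eta)\rceil$ iterates has $g_t^2\le\mu\varepsilon$. Then (F4) gives $\operatorname{gap}(X_t)\le\varepsilon$. This proves the theorem when $d\le1/\varepsilon$.

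For $d>1/\varepsilon$, a small constant $c$ in the theorem ensures $d\ge d_1$. Let $E_t=\psi(X_t)-\min_{\mathcal D_d}\phi$, which is nonnegative and nonincreasing. Since $0\le R_p(X_t)\le-\mu\log\det X_t\le\varepsilon D/2$, we have $E_t\le\Delta_t+\varepsilon D$. Every iterate whose gap exceeds $\varepsilon$ therefore satisfies

$$\Delta_t\ge\max\{\varepsilon/2,\ E_t-\varepsilon D\}.$$

Cover the run, up to the first iterate with gap at most $\varepsilon$, by consecutive blocks from Lemma B.2. The blocks that start with $E_t\le2\varepsilon D$ lower $\psi$ by at most $2\varepsilon D$ in total. Their combined length is thus at most $CD^4/(\eta\varepsilon^2)$.

For $E\ge2\varepsilon D$, the blocks that start with $E_t\in(E,2E]$ have $\Delta_t\ge E/2$ and lower $\psi$ by at most $2E$ in total. Their combined length is at most $CD^3/(\eta E^2)$. Summing over $E=2^j\varepsilon D$ for $j\ge1$ adds at most $CD/(\eta\varepsilon^2)$. Restoring $M$ gives the second term of the minimum. □

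*Proof of Corollary 4.2.* Beyond (F1)–(F4), the proof above uses the Hessian bound only in the form $\nabla^2\phi[yy^\top,yy^\top]\le M$ for unit vectors $y$. For the log-sum-exp objective, the left side is the $\pi$-variance of the numbers $y^\top B_iy$ (with $B_0=0$), divided by the temperature $\tau$. We may therefore take $M=L^2/\tau\ge L$. Facts (F1)–(F4) hold at the stated step size by Theorem G.8 of Anonymous (2026), the factor-Hessian variant of Lemma G.5, and Lemma G.7.

Apply the argument with accuracy $\varepsilon/2$, which corresponds to $\mu=\varepsilon/(4d)$. It gives $\operatorname{gap}(X)\le\varepsilon/2$ within $O((M/\varepsilon)^2\log^4(dL/\varepsilon))$ steps, the stated count. At that iterate,

$$\sum_i\pi_ia_i(X)-\operatorname{gap}(X)=\min_{X'\in\mathcal D_d}\sum_i\pi_ia_i(X')\le\gamma_* .$$

Finally, $v(X)\le\phi(X)\le\sum_i\pi_ia_i(X)+\tau\log q$ and $\tau\log q=\varepsilon/4$, which gives the remaining inequality. □
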